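# A Sharp Threshold for the Size of Duality Models for Fractional Optimal Control Problems with Time-Dependent Norms

Claude

*Autonomous unpublished manuscript*

Zalmai's optimality conditions and duality models for fractional optimal control handle a nonsmooth term $\|K(t)x\|$ through a multiplier that ranges over one fixed ball in $\mathbb R^p$. It is determined how large $p$ must be for this scheme to cover a general time-dependent norm on $\mathbb R^n$ over a long horizon $T$. For fixed $n\ge2$, and for norms uniformly equivalent to the Euclidean norm and uniformly Hölder continuous in time, the worst-case answer is $(n-1+o(1))\log T/\log\log T$. Above this threshold every such problem can be written exactly in Zalmai's form. At any fixed fraction of it or less, the best worst-case relative duality gap on a class of test problems has order $(p\log p)^{-2/(n-1)}$. Thresholds are also obtained for classes of smooth and of analytic norms. As a consequence, the least dimension in which any $M$ normed spaces of fixed dimension $n\ge2$ can be embedded together isometrically is $(n-1+o(1))\log M/\log\log M$.

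## 1. INTRODUCTION

This paper concerns the size of the optimality conditions and dual problems that can be attached to the following control problem:

(Q) Minimize
$$\frac{\int_0^T[f(x(t),u(t),t)+\nu_t(x(t))]\,dt}{\int_0^T g(x(t),u(t),t)\,dt}$$
subject to
$$x(0)=x(T)=0,\tag{1.1}$$
$$Dx(t)=A(t)x(t)+B(t)u(t),\qquad t\in[0,T],\tag{1.2}$$
$$h_i(x(t),u(t),t)\le0,\qquad t\in[0,T].\tag{1.3}$$

Here $D=d/dt$, the state $x$ is continuous with values in $\mathbb R^n$, the control $u$ is piecewise smooth, and $A,B$ are continuous. The functions $f$, $-g$, and the finitely many $h_i$ are continuously differentiable and convex in $(x,u)$. On the feasible set the numerator is nonnegative and the denominator is positive. Finally, $\nu_t$ is a norm on $\mathbb R^n$ that depends continuously on $t$.

Zalmai [11] formulated optimality conditions and twelve dual problems for the case
$$\nu_t(x)=\|K(t)x\|,\tag{1.4}$$
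where $K(t)$ is a continuous $p\times n$ matrix and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^p$. He also allowed terms of this form in the control, the denominator, and the constraints. In all his formulations the term (1.4) produces a multiplier $\alpha(t)\in\mathbb R^p$ subject to the time-independent constraint $\|\alpha(t)\|^*\le1$, where $\|\cdot\|^*$ is the dual norm.

We call a pair $(K,\|\cdot\|)$ a *model of size $p$*, and we call it *exact* if (1.4) holds. A sum of terms of the form (1.4) is again a model, and the sizes add. If $\nu_t(x)=(x^\top E(t)x)^{1/2}$, then $K=E^{1/2}$ gives an exact model of size $n$. Our question is how far the scheme extends when the unit ball of $\nu_t$ changes shape in a way that no linear map accounts for.

Fix $n\ge2$, and consider families that are uniformly equivalent to the Euclidean norm and have a fixed Hölder bound in $t$. We show that the size needed in the worst case is
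$$(n-1+o(1))\frac{\log T}{\log\log T}\qquad(T\to\infty).\tag{1.5}$$
The transition is abrupt. Up to any fixed fraction of (1.5), the smallest worst-case duality gap, defined in Section 3, has order $(p\log p)^{-2/(n-1)}$. Beyond (1.5) it is zero. The lower bound uses only families that are infinitely differentiable in time. The upper bound requires neither smoothness nor strict convexity of the norms. More generally, if the norms are drawn from a convex class whose metric entropy has order $\varepsilon^{-\beta}$, the constant in (1.5) is $2\beta$.

The closest earlier work is geometric. Mazur asked in Problem 41 of the Scottish Book whether a finite-dimensional normed space can contain every normed plane isometrically. Bessaga [3] showed that it cannot, and Klee [7] studied related questions about universal sections of convex bodies. By compactness, Bessaga's theorem implies that the worst-case size tends to infinity, but this argument gives no rate. In the other direction, Burago and Ivanov [5] proved that every compact smooth Finsler manifold with quadratically convex norms embeds isometrically in some finite-dimensional normed space. We know of no earlier determination of the growth rate, even for a list of $M$ norms, where a direct sum gives the upper bound $nM$.

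Our lower bound is a rounding and counting argument, of the kind used by Rothvoß [10] for extended formulations. It relies on the approximation theorem of Naszódi, Nazarov, and Ryabogin [9]. The upper bound follows the general plan, familiar from Finsler embeddings, of placing the given unit spheres in convex position. Its main new step, Lemma 5.1, uses multiplication of polynomials to do this for nonsmooth norms with asymptotically no loss of dimension.

Section 2 contains notation and the quoted results. In Section 3 we express the duality gap of a model in terms of its accuracy. The lower bound is proved in Section 4, the models are constructed in Section 5, and the two are combined in Section 6. Section 7 treats arbitrary, smooth, and analytic norms and the finite form of Mazur's problem. Section 8 discusses the limits of the results.

## 2. PRELIMINARIES

Fix $n\ge2$, $\Lambda>1$, and $\theta\in(0,1]$, and let $T\ge1$. The Euclidean norm is written $|\cdot|$. Let $\mathcal N$ be the set of norms $\nu$ on $\mathbb R^n$ satisfying $|x|\le\nu(x)\le\Lambda|x|$. For seminorms $\mu,\nu$ put
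$$d(\mu,\nu)=\max_{|x|=1}|\mu(x)-\nu(x)|.$$
By the Arzelà–Ascoli theorem, $(\mathcal N,d)$ is compact.

Fix a nonempty convex set $\mathcal K\subseteq\mathcal N$. Its *entropy* $H(\varepsilon)$ is the logarithm of the least number of closed $\varepsilon$-balls with centers in $\mathcal K$ that cover $\mathcal K$. A family $(\nu_t)_{0\le t\le T}$ is *admissible* if
$$\nu_t\in\mathcal K,\qquad d(\nu_s,\nu_t)\le|s-t|^\theta\qquad(s,t\in[0,T]).$$
Using another Hölder constant amounts to rescaling $T$.

Unless more is indicated, positive constants $c,C$ depend only on $n,\Lambda,\theta,\mathcal K$, and may change from line to line. The sign $\asymp$ denotes equality up to such factors. For a given model we write $\mu_t(x)=\|K(t)x\|$. Adding zero rows increases the size without changing $\mu_t$.

We use John's theorem [6] in the form that every norm on $\mathbb R^p$ satisfies $|y|\le\|y\|\le\sqrt p\,|y|$ after a linear change of coordinates. We also need the following three results.

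**Lemma 2.1** [9]. *There is an absolute constant $C_0\ge1$ such that, for every origin-symmetric convex body $U\subset\mathbb R^p$ and every $0<\varepsilon<1/2$, some polytope $W$ with at most $C_0^p\varepsilon^{-(p-1)/2}$ vertices satisfies $(1-\varepsilon)U\subseteq W\subseteq U$.*

The next statement is Assouad's embedding theorem applied to a circle.

**Lemma 2.2** [2]. *There are an integer $k_\theta$, a constant $c_\theta>0$, and a continuous $4$-periodic map $\omega$ from $\mathbb R$ into the unit ball of $\mathbb R^{k_\theta}$ such that $|\omega(s)-\omega(t)|\ge c_\theta|s-t|^{\theta/2}$ whenever $|s-t|\le2$.*

**Lemma 2.3** (Lovász Local Lemma [1]). *Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $N-1$ of the others. If $e\pi N\le1$, then with positive probability none of them occurs.*

## 3. OPTIMALITY CONDITIONS AND THE DUALITY GAP

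Given a model, let (P) be the problem obtained from (Q) by replacing $\nu_t$ with $\mu_t$. The reduced parametric dual of (P) in [11, Section 4] is

(D) Maximize $\lambda$ subject to (1.1), $\lambda\ge0$, $w_i\ge0$, $\|\alpha\|^*\le1$, and
$$\nabla_xf+K^\top\alpha-\lambda\nabla_xg+A^\top v+\sum_iw_i\nabla_xh_i+Dv=0,\tag{3.1}$$
$$\nabla_uf-\lambda\nabla_ug+B^\top v+\sum_iw_i\nabla_uh_i=0,\tag{3.2}$$
$$\int_0^T\Big[f+\alpha^\top Kx-\lambda g+v^\top(-Dx+Ax+Bu)+\sum_iw_ih_i\Big]dt\ge0.\tag{3.3}$$

In (D) we take $x,v$ to be Lipschitz and $u,w_i,\alpha$ to be bounded and measurable. The pointwise relations are required almost everywhere. The reason for enlarging the piecewise smooth classes of [11] is given at the end of this section.

A model is *valid* for $(\nu_t)$ if $\operatorname{val}(\mathrm D)\le\operatorname{val}(\mathrm Q)$ for every choice of the remaining data of (Q).

**Theorem 3.1 (Weak Duality).** *A model with $\mu_t\le\nu_t$ for all $t$ is valid.*

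*Proof.* Fix a feasible point of (D). Regard the integral in (3.3), with the multipliers held fixed, as a convex functional $\mathcal L$ of a state-control pair satisfying (1.1). After integration by parts, (3.1) and (3.2) show that $(x,u)$ minimizes $\mathcal L$. Hence every feasible pair $(\bar x,\bar u)$ of (Q) satisfies
$$0\le\mathcal L(\bar x,\bar u)\le\int_0^T[f(\bar x,\bar u,t)+\nu_t(\bar x)-\lambda g(\bar x,\bar u,t)]\,dt.$$
Its objective value is therefore at least $\lambda$. ∎

For a smooth function $b:[0,T]\to\mathbb R^n$, the *test problem* with data $b$ is given by
$$A=0,\qquad B=I,\qquad f=1,\qquad g=1+b(t)^\top x,\qquad h_1=-\tfrac12-b(t)^\top x.$$
Its denominator is at least $T/2$ on the feasible set. The zero pair satisfies Slater's condition and has objective value $1$. Put
$$\lambda_\mu(b)=\max\{\lambda\in[0,1]:\ \lambda b(t)^\top y\le\mu_t(y)\text{ for all }t,y\},$$
and define $\lambda_\nu(b)>0$ in the same way.

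**Lemma 3.1.** *For a test problem, $\operatorname{val}(\mathrm Q)=\lambda_\nu(b)$ and $\operatorname{val}(\mathrm P)=\operatorname{val}(\mathrm D)=\lambda_\mu(b)$.*

*Proof.* The inequality $1+\mu_t(x)\ge\lambda_\mu(b)(1+b^\top x)$ gives $\operatorname{val}(\mathrm P)\ge\lambda_\mu(b)$. If $\lambda_\mu(b)=1$, the zero pair gives equality.

Otherwise, let $\lambda_\mu(b)<\lambda<1$. For some $y$ we have $\lambda b(t)^\top y>\mu_t(y)\ge0$ on an open subinterval of $(0,T)$. Let $\chi\ge0$ be a nonzero smooth function supported there. The trajectories $x=a\chi y$, $a>0$, are feasible, and their objective values are below $\lambda$ for large $a$. This determines $\operatorname{val}(\mathrm P)$. The same argument applies to (Q).

In (D), equation (3.2) gives $v=0$. Then (3.1) and (3.3) become
$$K^\top\alpha=(\lambda+w_1)b,\qquad\int_0^T(1-\lambda-w_1/2)\,dt\ge0.$$
Thus $\lambda\le1$, and $\lambda b(t)^\top y\le\mu_t(y)$ for all $y$ and almost all $t$. By continuity this holds for all $t$, so $\lambda\le\lambda_\mu(b)$.

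Conversely, let $\lambda=\lambda_\mu(b)$. By the Hahn–Banach theorem, each set
$$\{\alpha:\|\alpha\|^*\le1,\ K(t)^\top\alpha=\lambda b(t)\}$$
is nonempty. These sets are convex and have compact graph, so the element of least Euclidean length is a Borel function of $t$. Together with $x=u=v=0$ and $w_1=0$, it gives a feasible point of (D). ∎

At the zero pair of a test problem, the optimality conditions (3.1)–(3.6) of [11] force $\lambda=1$, $v=0$, and $w_1=0$. They reduce to
$$K(t)^\top\alpha(t)=b(t),\qquad\|\alpha(t)\|^*\le1.\tag{3.4}$$
Define the *gap* of a valid model to be the supremum of $1-\operatorname{val}(\mathrm D)/\operatorname{val}(\mathrm Q)$ over all test problems.

**Theorem 3.2.** (a) *A model is exact if and only if, in every test problem, the existence of a measurable solution of (3.4) is necessary and sufficient for the zero pair to be optimal in* (Q).

(b) *The gap of a valid model equals $1-r_0$, where*
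$$r_0=\min_{t,\ |x|=1}\frac{\mu_t(x)}{\nu_t(x)}.$$
*If the gap is less than $1$, then $\mu_t\le\nu_t$ for all $t$.*

*Proof.* We first claim that if $\mu_{t_0}(y)<r\nu_{t_0}(y)$ for some $t_0,y$ and some $r\le1$, then there is a smooth $b$ with
$$\lambda_\nu(b)=1,\qquad\lambda_\mu(b)<r.$$
Choose $0<a<1$ with $\mu_{t_0}(y)<ra\nu_{t_0}(y)$. Choose $\xi$ in the dual unit ball of $\nu_{t_0}$ with $\xi^\top y=\nu_{t_0}(y)$. Since $\nu_{t_0}$ is a norm, we have $a\nu_{t_0}\le\nu_t$ in a neighborhood of $t_0$. Take $b=a\chi\xi$, where $\chi$ is smooth and supported in that neighborhood, $0\le\chi\le1$, and $\chi(t_0)=1$. This proves the claim. When all $\mu_t$ are norms, the claim also holds with $\mu$ and $\nu$ interchanged.

(a) By Lemma 3.1 and its proof, the zero pair is optimal exactly when $\lambda_\nu(b)=1$, and (3.4) is solvable exactly when $\lambda_\mu(b)=1$. These agree for an exact model. If $\mu<\nu$ somewhere, the claim shows that necessity fails. If $\mu\ge\nu$ everywhere and $\mu\ne\nu$, the interchanged claim shows that sufficiency fails.

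(b) If $r_0>0$, then all $\mu_t$ are norms, and validity together with the interchanged claim gives $\mu\le\nu$. In particular, $r_0\le1$ in every case. Since $\lambda_\mu(b)\ge r_0\lambda_\nu(b)$, the gap is at most $1-r_0$. If $r_0=1$, the model is exact and the gap is zero. Otherwise, letting $r$ decrease to $r_0$ in the claim gives equality. ∎

The two quantities to be estimated are
$$G(p,T)=\sup_{\text{admissible families}}\ \ \inf_{\text{valid models of size }p}\ \text{gap}$$
and the least size $p^*(T)$ for which every admissible family has an exact model. Clearly $G\le1$, and $G(p,T)=0$ for $p\ge p^*(T)$.

On test problems $\operatorname{val}(\mathrm D)=\operatorname{val}(\mathrm P)$. The gap of a given model therefore cannot be reduced by replacing (D) with any other problem that is weakly dual to (P).

Piecewise smooth multipliers would be too restrictive here. Take the Euclidean norm, a constant unit vector $b$, and $K(t)=k(t)I$, where $k\ge1$ is continuous and nowhere differentiable. The zero pair is optimal in (P), but (3.4) forces $\alpha=b/k$. Thus the necessity assertion of [11, Theorem 3.1] fails with the regularity stated there. No theorem of [11] is used in our proofs.

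## 4. LOWER BOUND

At accuracy $\varepsilon$, a norm on $\mathbb R^p$ is described by a limited amount of data, and each matrix $K(t)$ adds only $np$ numbers. A sufficiently long list of norms therefore cannot always be reproduced.

**Lemma 4.1.** *Let $p\ge1$ and $0<\varepsilon\le1/(5\Lambda n)$, and suppose that*
$$H(12\Lambda\varepsilon)\ge(2n+2)\,p\log(p/\varepsilon).\tag{4.1}$$
*For every integer $M>C_0^p\varepsilon^{-(p-1)/2}$ there are $\nu^1,\dots,\nu^M\in\mathcal K$ such that every norm on $\mathbb R^p$ and all $p\times n$ matrices $K_1,\dots,K_M$ satisfy*
$$\max_j d(\nu^j,\|K_j\cdot\|)>\varepsilon.$$

*Proof.* Let $\mathcal C$ be a maximal subset of $\mathcal K$ whose pairwise distances exceed $12\Lambda\varepsilon$. It is a $12\Lambda\varepsilon$-net. By (4.1), the set $\mathcal C^M$ has at least $(p/\varepsilon)^{(2n+2)pM}$ elements.

Suppose that a tuple in $\mathcal C^M$ admits a norm and matrices for which all $M$ errors are at most $\varepsilon$. By John's theorem we may assume $|y|\le\|y\|\le\sqrt p\,|y|$. Put $F=\lfloor C_0^p\varepsilon^{-(p-1)/2}\rfloor$. Lemma 2.1, applied to the dual unit ball, gives vectors $a_1,\dots,a_F$, possibly repeated, with
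$$|a_i|\le\sqrt p,\qquad(1-\varepsilon)\|y\|\le\max_i a_i^\top y\le\|y\|.$$
For $|x|=1$ we have $|K_jx|\le\|K_jx\|\le2\Lambda$.

Round every entry of the $a_i$ and $K_j$ toward zero to a multiple of $\varepsilon/(np)$, obtaining $\tilde a_i$ and $\tilde K_j$. For $|x|=1$,
$$|a_i^\top K_jx-\tilde a_i^\top\tilde K_jx|\le|a_i-\tilde a_i|\,|K_jx|+|\tilde a_i|\,|(K_j-\tilde K_j)x|\le2\Lambda\varepsilon+\varepsilon.$$
Adding the errors of the given approximation and of the polytope gives
$$\Big|\nu^j(x)-\max_i\tilde a_i^\top\tilde K_jx\Big|\le6\Lambda\varepsilon.$$
Hence the rounded data determine the tuple in $\mathcal C^M$.

There are $pF+npM$ rounded entries. Each has absolute value at most $2\Lambda\sqrt p$, and so takes at most $4\Lambda np^{3/2}/\varepsilon+1\le(p/\varepsilon)^2$ values. At most $(p/\varepsilon)^{2pF+2npM}$ tuples can therefore be approximated. Since $F<M$, some tuple cannot. ∎

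**Lemma 4.2.** *Let $a=2\Lambda^{1/\theta}$ and $T\ge aM$. Any $M$ members of $\mathcal K$ occur in one admissible family on $[0,T]$ that is infinitely differentiable in $t$.*

*Proof.* Choose a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and satisfies $|\chi'|\le2$. For $1\le j<M$ and $0\le z\le1$, put
$$\nu_{a(j-1+z)}=(1-\chi(z))\nu^j+\chi(z)\nu^{j+1},$$
and let $\nu_t=\nu^M$ afterwards. These norms lie in $\mathcal K$ by convexity. Moreover,
$$d(\nu_s,\nu_t)\le\Lambda\min\{1,2|s-t|/a\}\le|s-t|^\theta.\qquad∎$$

**Theorem 4.1 (Lower Bound).** *There is a constant $C$ such that, if $0<\varepsilon\le1/(5\Lambda n)$, condition (4.1) holds, and $T\ge(C/\varepsilon)^{p/2}$, then $G(p,T)\ge\varepsilon/\Lambda$.*

*Proof.* Take the least $M$ allowed in Lemma 4.1. For $C=(2aC_0)^2$ we have $T\ge aM$, so Lemma 4.2 places the resulting norms in an admissible family.

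By Theorem 3.2, a valid model for this family either has gap $1$ or satisfies $\mu\le\nu$. In the second case, Lemma 4.1 gives a time $t$ and a unit vector $x$ with $\mu_t(x)<\nu_t(x)-\varepsilon$. Since $\nu_t(x)\le\Lambda$, the gap is at least $\varepsilon/\Lambda$. ∎

## 5. CONSTRUCTION OF MODELS

We attach to each time $t$ a label $\tau(t)\in\mathbb R^k$ so that different norms receive well separated labels. The first lemma turns such labels into a model. Recording the tensor $\tau(t)\otimes x$ would use $nk$ coordinates. To obtain the correct constant in (1.5), we must use only slightly more than $k$.

**Lemma 5.1.** *There is an integer $R=R(n,\Lambda)$, and for each integer $r\ge1$ there is $\kappa=\kappa(n,\Lambda,r)>0$, with the following property. Let $(\nu_t)$ be a continuous family in $\mathcal N$, let $\eta>0$ and $\varepsilon\ge0$, and let $\tau$ be a continuous map from $[0,T]$ into the unit ball of $\mathbb R^k$. Suppose that*
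$$d(\nu_s,\nu_t)\le\varepsilon+\kappa|\tau(s)-\tau(t)|^2\qquad\text{whenever }d(\nu_s,\nu_t)\le\eta.\tag{5.1}$$
*Then there is a model of size at most $(1+R/r)k+C(n,\Lambda,r,\eta)$ such that*
$$\frac{\nu_t}{1+\varepsilon}\le\mu_t\le\nu_t\qquad(0\le t\le T).\tag{5.2}$$

*Proof.* **Step 1: auxiliary forms.** Choose a $1/8$-net $\xi_1,\dots,\xi_R$ of the Euclidean ball of radius $\Lambda$ in $\mathbb R^n$. Let $\gamma:\mathbb R\to\mathbb R^n$ be the polynomial curve of degree less than $R$ with $\gamma(i)=\xi_i$. Choose compact intervals $I_i$ of positive length on which $|\gamma-\xi_i|\le1/8$. For $x\in\mathbb R^n$, let $X_x$ be the polynomial $X_x(z)=\gamma(z)^\top x$.

Put $J=\lceil k/r\rceil$, and pad $\tau$ with zeros so that it takes values in $\mathbb R^{rJ}$. Read a vector $y\in\mathbb R^{rJ}$ as the list of coefficients of $J$ polynomials $y_1,\dots,y_J$ of degree less than $r$. Define
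$$Q_i(y,x)=\sum_{l=1}^J\int_{I_i}X_x(z)\,y_l(z)^2\,dz.$$
On polynomials of degree less than $r$, the $L^2(I_i)$ norm is equivalent to the Euclidean norm of the coefficients. Summing over $l$, we obtain constants $c_1,C_1>0$ such that
$$|Q_i(y,x)|\le C_1|y|^2|x|,\tag{5.3}$$
$$Q_i(y,x)\ge c_1|y|^2\qquad\text{if }X_x\ge\tfrac14\text{ on }I_i.\tag{5.4}$$
These constants depend on $n,\Lambda,r$, but not on $J$. Set $\kappa=c_1/(8C_1)$.

Next choose a finite $\eta/4$-net $\pi_1,\dots,\pi_N$ of $\mathcal N$. Let $\psi(t)\in\mathbb R^N$ be the unit vector proportional to
$$\big(\max\{0,\eta/2-d(\nu_t,\pi_j)\}\big)_{j=1}^N.$$
The map $\psi$ is continuous. The number $\psi(s)^\top\psi(t)$ lies in $[0,1]$, and it is positive only if $d(\nu_s,\nu_t)<\eta$.

**Step 2: the model.** Define
$$K(s)x=\Big(\psi(s)\otimes x,\ \ x,\ \ \big(X_x\tau_l(s)\big)_{l=1}^J,\ \ \big(Q_i(\tau(s),x)\big)_{i=1}^R\Big).\tag{5.5}$$
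Each product $X_x\tau_l(s)$ is a polynomial, recorded by its $r+R-1$ coefficients. Thus (5.5) is linear in $x$ and continuous in $s$. Its number of coordinates is
$$p=nN+n+J(r+R-1)+R,$$
which satisfies the stated bound.

Let $U$ be the convex hull of $\{K(s)x:0\le s\le T,\ \nu_s(x)\le1\}$. It is bounded and symmetric, so its gauge is a norm on its linear span. Extend this gauge to a norm on $\mathbb R^p$. By construction, $\mu_t\le\nu_t$.

**Step 3: supporting functionals.** Fix $t$ and a vector $\xi$ in the dual unit ball of $\nu_t$. Since $|\xi|\le\Lambda$, we can choose $i$ with $|\xi-\xi_i|\le1/8$. We have
$$Q_i(\tau(s)-\tau(t),x)=Q_i(\tau(s),x)-2\sum_l\int_{I_i}\big(X_x\tau_l(s)\big)\tau_l(t)\,dz+Q_i(\tau(t),x).$$
The three terms on the right are linear functions of the fourth, third, and second blocks of (5.5), respectively. Their coefficients do not depend on $s$ or $x$. Hence there is a single linear functional $\ell$ on $\mathbb R^p$ such that, for all $s$ and $x$,
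$$\ell(K(s)x)=\big(\psi(s)^\top\psi(t)\big)\,\xi^\top x-\frac{Q_i(\tau(s)-\tau(t),x)}{8C_1}.\tag{5.6}$$

We claim that $\ell\le1+\varepsilon$ on $U$. Let $\nu_s(x)\le1$, so that $|x|\le1$. By (5.3), the last term in (5.6) has absolute value at most $1/2$. If the first term is at most $1/2$, then $\ell(K(s)x)\le1$.

If the first term exceeds $1/2$, then $d(\nu_s,\nu_t)<\eta$ and $\xi^\top x>1/2$. The latter implies $X_x\ge1/4$ on $I_i$. Also $\xi^\top x\le\nu_t(x)\le1+d(\nu_s,\nu_t)$. By (5.4) and (5.1),
$$\ell(K(s)x)\le1+d(\nu_s,\nu_t)-\kappa|\tau(s)-\tau(t)|^2\le1+\varepsilon.$$
This proves the claim.

Taking $s=t$ in (5.6) now gives
$$\xi^\top x=\ell(K(t)x)\le(1+\varepsilon)\mu_t(x).$$
Maximizing over $\xi$ proves (5.2). ∎

The labels will move along polygonal paths with well separated edges. Put $\delta_0=10^{-5}$.

**Lemma 5.2.** *Let $0<\delta\le\delta_0$, and let $M$ be a positive integer.*

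(a) *If $k\ge3+4\log M/\log(1/(6\delta))$, there are points $V_1,\dots,V_M$ in the unit ball of $\mathbb R^k$ such that $[V_i,V_j]$ and $[V_{i'},V_{j'}]$ are at distance at least $\delta$ whenever $\{i,j\}\cap\{i',j'\}=\varnothing$. Degenerate segments are allowed.*

(b) *If $k\ge3+\log M/\log(1/(6\delta))$, there are points $V_0,\dots,V_M$ in that ball such that $[V_{i-1},V_i]$ and $[V_{j-1},V_j]$ are at distance at least $\delta$ whenever $|i-j|\ge2$.*

*Proof.* Choose the points independently and uniformly in the ball. Consider two segments with disjoint sets of indices. Divide each into $\lceil1/\delta\rceil\le2/\delta$ equal parts, and mark the midpoints of these parts. If the segments are at distance less than $\delta$, then two marked points, one on each, are within $3\delta$ of each other.

A marked point on the first segment gives weight at least $1/2$ to one of its vertices. Conditioning on all other vertices shows that a specified pair of marked points is within $3\delta$ with probability at most $(6\delta)^k$. The two segments are therefore too close with probability at most
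$$4\delta^{-2}(6\delta)^k=864\,\delta\,(6\delta)^{k-3}.$$

In (a), this is at most $864\delta M^{-4}$, and a union bound applies.

In (b), it is at most $864\delta/M$. Each bad event involves four vertices, and each vertex occurs in at most $2M$ bad events. Lemma 2.3 applies with $N=8M$, because $8e\cdot864\,\delta_0<1$. ∎

For $0<\varepsilon\le1/e$, put $\rho_j=\varepsilon^{2^{-j}}$ and
$$S(\varepsilon)=\sum_{j\ge0:\ \rho_j\le1/e}\left(1+\frac{H(\rho_j/4)}{\log(1/\rho_j)}\right).\tag{5.7}$$

**Theorem 5.1 (Upper Bound).** *For every $\zeta>0$ there are $C_\zeta,\varepsilon_\zeta>0$, independent of $T$, such that for $0<\varepsilon<\varepsilon_\zeta$ every admissible family has*

(a) *a model of size at most $C_\zeta S(\varepsilon)$ that satisfies (5.2);*

(b) *an exact model of size at most*
$$(2+\zeta)\frac{\log T}{\log(1/\varepsilon)}+C_\zeta S(\varepsilon).$$

*Proof.* Choose $r$ with $2(1+R/r)<2+\zeta$. Take $\kappa$ from Lemma 5.1, and put $\eta=\min\{\kappa,\delta_0\}^8$. Let $\varepsilon<\eta$.

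(a) We construct one label for each $j$ with $\rho_j<\eta$. Take a $\rho_j/4$-net of $\mathcal K$ with $e^{H(\rho_j/4)}$ elements. Assign to its elements the points given by Lemma 5.2(a) with $\delta=\rho_j^{1/8}$. Since $\log(1/(6\delta))\ge\frac12\log(1/\delta)$, the required dimension is at most
$$4+\frac{64H(\rho_j/4)}{\log(1/\rho_j)}.$$

Partition $[0,T]$ into intervals on each of which the family has diameter at most $\rho_j/4$. At each node $t$ of the partition, choose a net element within $\rho_j/4$ of $\nu_t$, and let $\sigma_j(t)$ be its assigned point. Interpolate linearly between the nodes.

On each interval, $\nu_t$ is within $\rho_j/2$ of both net elements chosen at the endpoints. If $d(\nu_s,\nu_t)>\rho_j$, the intervals containing $s$ and $t$ therefore use disjoint sets of net elements. It follows that
$$|\sigma_j(s)-\sigma_j(t)|\ge\rho_j^{1/8}.$$

Let $\tau^0$ be the concatenation of the maps $\rho_j^{1/16}\sigma_j$. Its dimension is at most $64S(\varepsilon)$. The numbers $\rho_j^{1/8}$ are at most $\delta_0$, and each is the square of the next. Hence $|\tau^0|^2\le2\delta_0\le1/2$.

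Suppose that $\varepsilon<d(\nu_s,\nu_t)\le\eta$. For one of the indices used, we have $\rho_j<d(\nu_s,\nu_t)\le\rho_j^{1/2}$. Since $\kappa\ge\rho_j^{1/8}$,
$$\kappa|\tau^0(s)-\tau^0(t)|^2\ge\kappa\rho_j^{3/8}\ge\rho_j^{1/2}\ge d(\nu_s,\nu_t).\tag{5.8}$$
Thus $\tau^0$ satisfies (5.1), and Lemma 5.1 proves (a).

(b) It remains to separate pairs with $d(\nu_s,\nu_t)\le\varepsilon$. For these we label time itself. Put
$$\Delta=\varepsilon^{1/\theta},\qquad M=\lceil T/\Delta\rceil,\qquad\delta=2\sqrt{\varepsilon/\kappa}.$$
Take $\varepsilon$ small enough that $\delta\le\min\{\delta_0,c_\theta\}$. Choose points by Lemma 5.2(b), and let $\sigma$ be the piecewise linear path with $\sigma(i\Delta)=V_i$. Since $M\le2T\varepsilon^{-1/\theta}$, for small $\varepsilon$ the dimension of $\sigma$ can be taken to be at most
$$\frac{2\log T}{\log(\kappa/(144\varepsilon))}+C_\zeta.\tag{5.9}$$

With $\omega$ from Lemma 2.2, define
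$$\tau(t)=\big(\tau^0(t),\ \tfrac12\sigma(t),\ \tfrac12\omega(t/\Delta)\big).$$
This map takes values in the unit ball. If $|s-t|>2\Delta$, its second block gives
$$\kappa|\tau(s)-\tau(t)|^2\ge\kappa\delta^2/4=\varepsilon.$$
If $|s-t|\le2\Delta$, its third block gives
$$\kappa|\tau(s)-\tau(t)|^2\ge\frac{\kappa c_\theta^2}{4\varepsilon}|s-t|^\theta\ge d(\nu_s,\nu_t).$$
Together with (5.8), these inequalities show that $\tau$ satisfies (5.1) with $0$ in place of $\varepsilon$. Lemma 5.1 therefore gives an exact model. For sufficiently small $\varepsilon$, the bound on its size follows from (5.9) and the choice of $r$. ∎

## 6. THE THRESHOLD

Write $L(T)=\log T/\log\log T$. Theorems 4.1 and 5.1 together give our main result.

**Theorem 6.1 (Sharp Threshold).** *Suppose that the convex class $\mathcal K\subseteq\mathcal N$ satisfies $H(\varepsilon)\asymp\varepsilon^{-\beta}$ as $\varepsilon\to0$, where $\beta>0$. Then*
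$$p^*(T)=(2\beta+o(1))L(T).$$
*More precisely, for each $0<\zeta<2\beta$ and all sufficiently large $T$,*
$$G(p,T)\asymp(p\log p)^{-1/\beta}\qquad\text{if }2\le p\le(2\beta-\zeta)L(T),\tag{6.1}$$
$$G(p,T)=0\qquad\text{if }p\ge(2\beta+\zeta)L(T).\tag{6.2}$$

*Proof.* The sum (5.7) has $O(\log\log(1/\varepsilon))$ terms, and every term with $j\ge1$ is $O(\varepsilon^{-\beta/2})$. Hence
$$S(\varepsilon)\le\frac{C\varepsilon^{-\beta}}{\log(1/\varepsilon)}.\tag{6.3}$$

First take $\varepsilon=L(T)^{-1/\beta}$. Then $S(\varepsilon)=o(L(T))$ and $\log(1/\varepsilon)=(1/\beta+o(1))\log\log T$. Theorem 5.1(b), whose parameter $\zeta$ is arbitrary, gives $p^*(T)\le(2\beta+o(1))L(T)$. This proves (6.2).

Next take $\varepsilon=C'(p\log p)^{-1/\beta}$ with a large constant $C'$. For large $p$, inequality (6.3) and Theorem 5.1(a) give a model of size at most $p$ satisfying (5.2). By Theorems 3.1 and 3.2, it is valid and has gap at most $\varepsilon$. Since $G\le1$ covers bounded $p$, the upper bound in (6.1) follows.

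Finally, take $\varepsilon=c'(p\log p)^{-1/\beta}$ with a small constant $c'$. For all $p\ge2$,
$$H(12\Lambda\varepsilon)\ge c\,(c')^{-\beta}p\log p,\qquad\log(p/\varepsilon)\le\big(C+2\log(1/c')\big)\log p.$$
Thus (4.1) holds for every $p\ge2$ once $c'$ is small enough. For $2\le p\le(2\beta-\zeta)L(T)$ we have, uniformly in $p$,
$$\frac p2\log\frac C\varepsilon=\frac p{2\beta}\big(\log p+\log\log p+O(1)\big)\le\Big(1-\frac\zeta{2\beta}+o(1)\Big)\log T.\tag{6.4}$$
Theorem 4.1 now gives the lower bound in (6.1). Since $G(p,T)>0$ implies $p<p^*(T)$, it also gives the lower bound for $p^*(T)$. ∎

Smaller classes of norms have a different law of growth.

**Theorem 6.2.** *Suppose that the convex class $\mathcal K\subseteq\mathcal N$ satisfies $H(\varepsilon)\asymp(\log(1/\varepsilon))^q$ as $\varepsilon\to0$, where $q>1$. Then, for large $T$,*
$$p^*(T)\asymp(\log T)^{1-1/q}.$$

*Proof.* The sum (5.7) is dominated by a geometric series, so $S(\varepsilon)\le C(\log(1/\varepsilon))^{q-1}$. Theorem 5.1(b), with $\log(1/\varepsilon)=(\log T)^{1/q}$, gives the upper bound.

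For the lower bound, take $\log(1/\varepsilon)=C'p^{1/(q-1)}$. If $C'$ is large, then $\log p\le\log(1/\varepsilon)$ and (4.1) holds for all $p\ge1$. Theorem 4.1 gives $G(p,T)>0$ whenever $\log T\ge Cp^{q/(q-1)}$. ∎

## 7. PROBLEMS CONTAINING ARBITRARY, SMOOTH, AND ANALYTIC NORMS

We apply these theorems to $\mathcal N$ and to two kinds of convex subclasses. For an even function $y$ on the unit sphere, put
$$\nu^y(x)=|x|\left(\frac{1+\Lambda}2+y(x/|x|)\right).$$
Fix $a_0>0$ so small that $\nu^y\in\mathcal N$ whenever $\|y\|_{C^2}\le a_0$. This is possible because the Hessian of $\nu^y$ annihilates the radial direction and remains positive on its orthogonal complement.

For an integer $m\ge2$, let $\mathcal K_m$ consist of the norms $\nu^y$ with $\|y\|_{C^m}\le a_0$.

Let $\mathcal K_{\mathrm{an}}$ consist of the norms in $\mathcal N$ whose restriction to the sphere is, for every $j\ge1$, within $e^{-j}$ of a polynomial of degree at most $j$. This is a uniform analyticity condition.

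**Theorem 7.1.** *For fixed $n\ge2$, $\Lambda>1$, and $0<\theta\le1$, the following hold as $T\to\infty$.*

(a) *For $\mathcal K=\mathcal N$, we have $p^*(T)=(n-1+o(1))L(T)$, and (6.1) and (6.2) hold with $\beta=(n-1)/2$.*

(b) *For $\mathcal K=\mathcal K_m$, we have $p^*(T)=(2(n-1)/m+o(1))L(T)$, and (6.1) and (6.2) hold with $\beta=(n-1)/m$.*

(c) *For $\mathcal K=\mathcal K_{\mathrm{an}}$, we have $p^*(T)\asymp(\log T)^{1-1/n}$.*

*Proof.* A ball of $C^m$ functions on an $(n-1)$-dimensional cube has entropy of order $\varepsilon^{-(n-1)/m}$ in the uniform norm, and the same holds for functions supported inside the cube [8]. Applied in charts on the sphere with antipodal points identified, this gives the entropy of $\mathcal K_m$. Theorem 6.1 proves (b).

By Bronshtein's theorem [4], the compact convex subsets of a fixed ball in $\mathbb R^n$ have entropy $O(\varepsilon^{-(n-1)/2})$ in the Hausdorff metric. The distance $d$ is the Hausdorff distance between dual unit balls, so this bound applies to $\mathcal N$. The inclusion $\mathcal K_2\subset\mathcal N$ gives the matching lower bound. This proves (a).

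For (c), the polynomials of degree at most $j$ on the sphere form a space of dimension $\asymp j^{n-1}$, as do the even ones. Take $j=\lceil\log(4/\varepsilon)\rceil$ and cover the ball of radius $\Lambda+1$ in this space by balls of radius $\varepsilon/4$. This gives $H(\varepsilon)\le C(\log(1/\varepsilon))^n$.

Conversely, let $y$ be an even polynomial of degree at most $j$ with $|y|\le e^{-j}$ on the sphere. Bernstein's inequality on great circles gives $\|y\|_{C^2}\le Cj^2e^{-j}$. Hence $\nu^y\in\mathcal N$ for large $j$. It also lies in $\mathcal K_{\mathrm{an}}$, since a constant serves as the approximating polynomial in degrees below $j$. Taking $j=\lfloor\frac12\log(1/\varepsilon)\rfloor$ and comparing volumes gives
$$H(\varepsilon)\ge cj^{n-1}\log\frac{e^{-j}}{2\varepsilon}\ge c(\log(1/\varepsilon))^n.$$
Theorem 6.2 applies with $q=n$. ∎

The same arguments determine the asymptotic answer to the finite form of Mazur's problem.

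**Theorem 7.2.** *Let $U_n(M)$ be the least $p$ such that any $M$ real normed spaces of dimension $n$ embed linearly and isometrically in a common normed space of dimension $p$. For fixed $n\ge2$,*
$$U_n(M)=(n-1+o(1))\frac{\log M}{\log\log M}\qquad(M\to\infty).$$

*Proof.* Take $\Lambda=\sqrt n$, $\theta=1$, and $\mathcal K=\mathcal N$. By John's theorem, the given spaces are isometric to members of $\mathcal N$. Lemma 4.2 places these in an admissible family with $T=2\sqrt n\,M$. Theorem 7.1(a) gives the upper bound.

For the lower bound, fix a small $\zeta>0$ and let $p=\lfloor(n-1-\zeta)L(M)\rfloor$. Choose $\varepsilon$ as in the last part of the proof of Theorem 6.1, so that (4.1) holds. The calculation (6.4), with $M$ in place of $T$, gives $M>C_0^p\varepsilon^{-(p-1)/2}$ for large $M$. Lemma 4.1 then provides $M$ spaces that do not embed together in dimension $p$. ∎

## 8. CONCLUDING REMARKS

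Terms of the form $\|K(t)x\|$ cover every admissible family of norms, but the multiplier they introduce cannot be kept at a dimension independent of the horizon. Its worst-case dimension is governed by the entropy of the class of norms. Regularity in time does not affect the leading term: the upper bounds hold for every Hölder exponent, and the lower bounds already hold for infinitely differentiable families.

The lower bounds concern duals in which the multiplier ranges over a fixed ball, as it does throughout [11]. They do not apply if that ball is allowed to vary with time. The upper bounds for the duality gap concern the test problems of Section 3, with measurable multipliers. For general data, an exact model makes (Q) and (P) the same problem, and we make no further claim about the existence of multipliers for it.

We have not determined the second-order term of $p^*(T)$, its behavior when $n$ grows with $T$, or a leading constant in the analytic case. Our matrices $K(t)$ are continuous, as [11] requires, but in general they are not differentiable. The corresponding question for smooth data and smooth matrices remains open here.

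## REFERENCES

1. N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, Hoboken, 2016.
2. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* **111** (1983), 429–448.
3. C. Bessaga, A note on universal Banach spaces of a finite dimension, *Bull. Acad. Polon. Sci.* **6** (1958), 97–101.
4. E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, *Siberian Math. J.* **17** (1976), 393–398.
5. D. Burago and S. Ivanov, Isometric embeddings of Finsler manifolds, *St. Petersburg Math. J.* **5** (1994), 159–169.
6. F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, 187–204.
7. V. Klee, Polyhedral sections of convex bodies, *Acta Math.* **103** (1960), 243–267.
8. A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* **14** (1959), no. 2, 3–86.
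9. M. Naszódi, F. Nazarov, and D. Ryabogin, Fine approximation of convex bodies by polytopes, *Amer. J. Math.* **142** (2020), 809–820; arXiv:1705.01867.
10. T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Math. Program.* **142** (2013), 255–268.
11. G. J. Zalmai, Optimality conditions and duality models for a class of nonsmooth constrained fractional optimal control problems, *J. Math. Anal. Appl.* **210** (1997), 114–149.
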